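# Connectivity and Spectrum of Sparse Regularised Optimal Transport Graphs under Strong Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratically regularised optimal transport turns a point cloud into a sparse bistochastic graph whose eigenvectors are used for embedding and clustering. We ask how sparse this graph can be before it stops being useful. We consider $N$ points with low-dimensional structure, observed under Gaussian noise that dominates every individual inner product. The graph becomes connected at mean degree $(2\sqrt2-2)\log N$, which is below the Erdős–Rényi threshold and does not depend on the latent geometry. The obstruction consists of pairs of points that exchange all their mass, and for equal noise levels we find the Poisson law of their number in the critical window. Above the threshold, the spectrum at mean degree $k$ has a noise floor at $(2\sqrt2-2)(\log N)/k$. Eigenvectors above the floor recover the latent geometry, while the next ones lose it. For the other sparse Tsallis regularisers, the corresponding threshold is a higher power of $\log N$. All results concern the exact optimiser, in any ambient dimension $p\gg\log^3N$.

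## 1 Introduction

Spectral methods for high-dimensional data begin with a neighbourhood graph. A sparse graph is cheap to store and to diagonalise, so one would like to keep few edges. With too few, the graph breaks apart, and its leading eigenvectors describe the fragments.

Zhang, Mordant, Matsumoto and Schiebinger (2023) build the graph by transporting the sample to itself, with a quadratic penalty and without self-loops. Their experiments give clean eigenvectors with small neighbourhoods and strong noise, and they ask for a finer account of when the method works and when it fails. We study one precise form of that problem: how many neighbours does the transport graph need, and what goes wrong when it has fewer?

Section 1.2 summarises our answer and Section 2 states the theorems. Section 3 works out two examples and Section 4 lists open questions. The proofs are in Appendix A.

### 1.1 Bistochastic affinities: sparsity, noise and connectivity

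#### 1.1.1 Sparse bistochastic projections

Let $x_1,\dots,x_N\in\mathbb R^p$ and $C_{ij}=\frac12\|x_i-x_j\|^2$. Write $\mathcal K^\circ$ for the set of symmetric bistochastic matrices with zero diagonal. For fixed $m\ge1$, define

$$W=\operatorname*{argmin}_{A\in\mathcal K^\circ}\ \langle A,C\rangle+\frac{\varepsilon}{1+1/m}\sum_{i,j}A_{ij}^{1+1/m}.\tag{1}$$

The case $m=1$ is the quadratic problem (QOT) of Zhang et al., which builds on the Frobenius projection of Zass and Shashua (2006). Up to a rescaling of $\varepsilon$, the other cases form their family of $q$-entropic projections, with $m=1/(1-q)$.

By the Karush–Kuhn–Tucker conditions, a matrix $W\in\mathcal K^\circ$ solves (1) if and only if there is a *potential* $u\in\mathbb R^N$ with

$$W_{ij}=\varepsilon^{-m}[u_i+u_j-C_{ij}]_+^m,\qquad i\ne j.\tag{2}$$

The *transport graph* joins $i$ and $j$ when $W_{ij}>0$. It has no isolated vertices. If $W_{ij}=1$, then $\{i,j\}$ is a component, which we call an *isolated edge*.

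#### 1.1.2 Robustness to noise

The potential absorbs any perturbation of the cost of the form $b_i+b_j$. This removes the main effect of high-dimensional noise, as Landa, Coifman and Kluger (2021) showed for entropic scaling. Zhang et al. prove the quadratic analogue for fixed $N$ and coordinate variance $O(1/p)$. Their large-sample theorem concerns noiseless data and an approximation of $W$.

For entropic scaling, Landa and Cheng (2023) allow $N\to\infty$ and general sub-Gaussian noise of coordinate variance $O(1/(\sqrt p\log p))$, with $p$ at least a power of $N$. In all these results the inner products between noise vectors tend to zero. In our model they diverge. Duan, Lyu and Powell (2026) treat entrywise noise that does not vanish, but for Sinkhorn scaling of matrices with independent sub-exponential entries.

#### 1.1.3 Support and connectivity

The support of quadratically regularised plans in fixed dimension is studied by Wiesel and Xu (2024), Gvalani and Koch (2026), and González-Sanz and Nutz (2026). Closest to our question, Ding, Lim, Vidal and Haeffele (2022) give conditions on an input matrix under which its Frobenius projection separates clusters and is well connected within them. We know of no earlier sharp connectivity threshold for (1) on random data, nor of a determination of its spurious eigenvalues.

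### 1.2 Contributions: from large inner products to a noise floor

In the model of Section 2, we:

- find the limit of every leading eigenvalue of $W$, and determine which eigenvectors recover the latent geometry;
- describe the components of the transport graph and locate its connectivity threshold;
- obtain the limiting probability of connectivity in the critical window.

#### 1.2.1 Sketch of the theoretical results

**"Theorem" (Sketch of Theorems 2 and 3 for QOT).** *Let $k$ be the mean degree. There is a diffusion operator $T$ on the latent space such that, for each fixed $j$,*

$$\lambda_j(W)\approx\max\Big\{\lambda_j(T),\ \min\Big(1,\frac{(2\sqrt2-2)\log N}{k}\Big)\Big\}.$$

*The graph is connected above $k=(2\sqrt2-2)\log N$ and disconnected below it.*

The constant compares two extremes. In suitable units, the largest inner product in a typical row is $2\log N$, whereas the largest in the whole matrix is $2\sqrt2\log N$. By (2), the difference becomes a single large weight, and that weight produces a localised eigenvector.

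#### 1.2.2 Origin of the arguments

The main difficulty is to control the potential at every vertex when the degrees do not concentrate. We do so by an expansion argument on its level sets (Lemma 10). This is related to the use of alternating paths in random assignment by Frieze and Sorkin (2007).

Two mechanisms that appear below are known elsewhere. Extreme-value perturbations of a matching surplus produce entropic transport (Choo and Siow, 2006; Galichon and Salanié, 2022), which explains the form of $T$. Large entries can govern the extreme eigenvalues of matrices with independent entries (Soshnikov, 2004; Ganguly, Hiesmayr and Nam, 2022). We also use a discrepancy lemma of Bilu and Linial (2006) and a moment inequality of Schmidt, Siegel and Srinivasan (1995).

## 2 Theoretical contributions

Put $L=\log N$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Eigenvalues are in decreasing order, and matrix norms are operator norms unless indicated.

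**Assumption 1 (Data).** Fix $\tau>0$ and a compactly supported probability measure $\mu$ on $\mathbb R^D\times\mathbb R$. Let $\omega_i=(y_i,\zeta_i)\sim\mu$ and $z_i\sim\mathcal N(0,I_p)$ be mutually independent, where $\mathbb R^D\subset\mathbb R^p$ and $p/L^3\to\infty$. We observe

$$x_i=y_i+\sigma_iz_i,\qquad \sigma_i^2=\tau_i\sqrt{2L/p},\qquad \tau_i=\tau\big(1+\zeta_i/\sqrt L\big).$$

The clean points $y_i$ may lie on a manifold or form clusters, and $\zeta_i$ allows mild heteroskedasticity. Each inner product carries signal of order one and noise of order $\sqrt L$.

**Assumption 2 (Regularisation).** The sequence $\varepsilon=\varepsilon_N$ is deterministic, and

$$a:=\lim\frac{\varepsilon}{\tau L}\in[0,\infty]$$

exists. If $a=\infty$, we also assume $m\log\varepsilon/L\to\gamma\in[0,1)$. Otherwise we set $\gamma=0$.

We use the notation

$$s=\sqrt{1-\gamma},\quad h=\frac{s\varepsilon}{\tau},\quad k=\frac{h^m}{\Gamma(m+1)},\quad a_*=2\sqrt2-2,\quad w=\min\Big\{1,\Big(\frac{a_*}{a}\Big)^m\Big\}.$$

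Let

$$K(\omega,\omega')=\exp\Big(f(\omega)+f(\omega')-\frac{s}{2\tau}\|y-y'\|^2-\frac{s^2}{4}(\zeta-\zeta')^2\Big),$$

where $f$ is the continuous function for which $\int K(\omega,\cdot)\,d\mu=1$. This is the usual potential of entropic self-transport (see Feydy et al., 2019).

The integral operator $T$ with kernel $K$ on $L^2(\mu)$ is compact and positive semidefinite. Its eigenvalues, padded with zeros if necessary, satisfy $1=\lambda_1(T)>\lambda_2(T)\ge\dots\ge0$. For $\lambda_j(T)>0$, let $\phi_j$ be the corresponding orthonormal eigenfunctions, and put $\phi_{j,N}=N^{-1/2}(\phi_j(\omega_i))_{i}$. Finally, set

$$\Pi_{ij}=N^{-1}K(\omega_i,\omega_j)\mathbf 1_{i\ne j}.$$

When $\zeta=0$, the operator $T$ is the bistochastic diffusion operator of the clean distribution with squared bandwidth $\tau/s$. On a manifold, its small-bandwidth generator is a weighted Laplacian (Marshall and Coifman, 2019).

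### 2.1 Number of neighbours

**Proposition 1.** *If $a>0$, the mean degree of the transport graph is $(1+o(1))k$.*

For QOT with $0<a<\infty$, the mean degree is thus asymptotic to $a\log N$.

### 2.2 Spectral limit

**Theorem 2.** *For every fixed $j$,*

$$\lambda_j(W)\to\max\{\lambda_j(T),w\}.$$

*If $a>0$, the following also hold.*

1. *$\|W-\Pi\|\to w$.*
2. *If $\lambda_j(T)>\max\{w,\lambda_{j+1}(T)\}$, all principal angles between the span of the first $j$ eigenvectors of $W$ and the span of $\phi_{1,N},\dots,\phi_{j,N}$ tend to zero.*
3. *If $\lambda_j(T)<w$, the $j$th eigenvector of $W$ is asymptotically orthogonal to every $\phi_{l,N}$ with $\lambda_l(T)\ne w$.*
4. *For every $\delta>0$ there is $\eta\in(0,\delta]$ such that $\|W\wedge\eta-\Pi\|\le\delta$ w.h.p., where $\wedge$ is the entrywise minimum.*

**Remark (Choice of regulariser).** A floor $w\in(0,1)$ corresponds to mean degree $(a_*\log N)^m/(w\,\Gamma(m+1))$. The quadratic penalty is therefore the only member of the family that works at logarithmic degree. Part 4 shows that capping the weights afterwards makes the floor arbitrarily low.

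### 2.3 Connectivity

**Theorem 3.** *The following hold w.h.p.*

1. *If $a>0$, the transport graph has one component of size $N-o(N)$, and every other component is an isolated edge.*
2. *If $a>a_*$, the graph is connected.*
3. *If $0\le a<a_*$, the graph has $N^{1-a-a^2/4+o(1)}$ isolated edges.*

At $a=a_*$ there is a counterpart of the law of Erdős and Rényi (1959).

**Theorem 4.** *Suppose that $\zeta=0$ almost surely and that*

$$h+\log k-a_*L-\tfrac12\log(4\pi L)+\tfrac1{2\sqrt2}\log(8\pi L)\longrightarrow\rho\in\mathbb R .$$

*Then the number of isolated edges converges in distribution to a Poisson variable with mean*

$$\Lambda=\tfrac12\,\Gamma(1+\sqrt2)^2\,e^{-\sqrt2\rho}\iint K^{\sqrt2}\,d\mu\,d\mu,$$

*and the probability that the graph is connected tends to $e^{-\Lambda}$.*

**Remark (The exact potential matters).** Take $m=1$ and $a_*<a<1$. Replace the potential by its population approximation, which is $v=0$ in (5) below. By Lemma 7, the expected number of empty rows is then $N^{1-a+o(1)}$, although the exact graph is connected.

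## 3 Results

We evaluate the theorems for QOT in two examples, with $\zeta=0$ and mean degree $a\log N$, where $0<a<\infty$.

### 3.1 Application: a noisy circle

Let $y$ be uniform on the unit circle. The eigenfunctions of $T$ are Fourier modes, and frequency $n$ has eigenvalue $I_n(1/\tau)/I_0(1/\tau)$, where $I_n$ is the modified Bessel function. The first $2n+1$ eigenvectors of $W$ recover the frequencies up to $n$ when

$$a>a_*\,I_0(1/\tau)/I_n(1/\tau).$$

If the inequality is reversed, they are asymptotically orthogonal to frequency $n\ge1$.

### 3.2 Application: spectral clustering

Let $y$ be uniform on two opposite unit vectors. Then $\lambda_2(T)=\tanh(1/\tau)$, and there are three phases.

- For $a<a_*$, the graph is disconnected.
- For $a_*<a<a_*\coth(1/\tau)$, it is connected, but its second eigenvector is asymptotically orthogonal to the labels.
- For $a>a_*\coth(1/\tau)$, the signs of that eigenvector classify all but $o(N)$ points correctly.

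## 4 Conclusion and open questions

Under strong noise, the useful sparsity of the transport graph is limited by a few exceptionally well aligned pairs. They determine both its connectivity and its spurious spectrum.

Our proofs use isotropic Gaussian noise whose levels differ by a factor $1+O(L^{-1/2})$. Noise levels with a fixed ratio, as in batch effects, remain open. So do a data-dependent choice of $\varepsilon$ and the transition to noiseless data, in which $\tau$ decreases with $N$. We give no finite-sample rates, and the logarithmic scales suggest that convergence is slow.

## Appendix A. Supplementary theory

Here $c$ and $C$ denote positive constants that may change from line to line. All $N\times N$ matrices have zero diagonal. We write

$$E(U,V)=\sum_{i\in U,\,j\in V}E_{ij},\qquad \|E\|_\square=\max_{U,V}|E(U,V)|.$$

### A.1 Probabilistic estimates

Put $X_i=(\omega_i,z_i)$, $G_{ij}=\langle x_i,x_j\rangle$, $S_{ij}=G_{ij}/(2\tau L)$ and $\kappa=(p/L^3)^{1/8}$. Call $X_U$ *typical* if, for all $l,l'\in U$,

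$$|\langle z_l,z_{l'}\rangle-p\mathbf 1_{l=l'}|\le\kappa\sqrt{pL},\qquad \|\mathrm{proj}_{\mathbb R^D}z_l\|\le\kappa\sqrt L.$$

By Bernstein's inequality, the whole sample is typical outside an event of probability smaller than any power of $N$. We discard that event, and assume that any points on which we condition are typical. For $j\notin U$, we write $\mathbb P'$ and $\mathbb E'$ for conditioning on $X_U$ and $\omega_j$. All estimates are uniform in the conditioning.

**Lemma 5.** *Fix $r$, and let $l_1,\dots,l_r\in U$ be distinct. On $[-4\tau L,4\tau L]^r$, the $\mathbb P'$-density of $(G_{jl_1},\dots,G_{jl_r})$ is $1+o(1)$ times that of independent variables with laws $\mathcal N(\langle y_j,y_l\rangle,2L\tau_j\tau_l)$.*

*Proof.* The vector is Gaussian. Its means are $\langle y_j,x_l\rangle=\langle y_j,y_l\rangle+O(\kappa^{-1})$, and its covariances are

$$\sigma_j^2\langle x_l,x_{l'}\rangle=2L\tau_j\tau_l\mathbf 1_{l=l'}+O(\kappa^{-3}).$$

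The two precision matrices therefore differ by $o(L^{-2})$. On the cube, the log-densities differ by $o(1)$. ∎

The same Gaussian law gives $\mathbb P'(|S_{jl}|>2)=N^{-4+o(1)}$. Thus w.h.p. all $|S_{ij}|\le2$. We work on this event and, in moment computations, discard entries outside this range. Locally uniformly in $t\in[0,2)$,

$$\mathbb P'(S_{jl}\ge t)=N^{-t^2+o(1)}.\tag{3}$$

We will use two tools repeatedly.

**Moment bound.** Suppose that, given the conditioning, $Z_l\in[0,\eta]$ is a function of $G_{jl}$, and that $\sum_l\mathbb E'Z_l\le\nu$. For fixed $r$ and $b\ge2r\eta$,

$$\mathbb P'\Big(\sum_lZ_l\ge b\Big)\le2(2\nu/b)^r.\tag{4}$$

Indeed, on this event the sum of $Z_{l_1}\cdots Z_{l_r}$ over ordered tuples of distinct indices is at least $(b/2)^r$. By Lemma 5, its mean is at most $2\nu^r$.

**Uniformity principle.** Suppose that, for each $U$ and $j\notin U$, an event depending on $(X_U,X_j)$ has probability $o(1)$ given $X_U$. Then, for fixed $\delta>0$, w.h.p. no $U$ has more than $\delta N$ such events occurring. The events are independent given $X_U$, so the failure probability is at most $4^N(o(1))^{\delta N}$.

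Set $\beta_{ij}=2S_{ij}-2$ and $g(b)=b+b^2/4$. Note that $g(a_*)=1$.

**Lemma 6.** *Fix $n_0$, $b\in(0,a_*)$ and $\delta>0$. The following hold w.h.p.*

1. *Every graph on $n\le n_0$ sample points with $n'$ edges, all having $\beta_e\ge-1$, satisfies $\sum_eg(\beta_e)\le n-n'+o(1)$.*
2. *There are $N^{1-g(b)+o(1)}$ pairs with $\beta_{ij}\ge b$. For all but a vanishing fraction of them, every other pair containing $i$ or $j$ has $\beta<\delta$.*

*Proof.* Expose the vertices one at a time and apply Lemma 5 and (3). The expected number of copies of a fixed graph with $\beta_e\ge b_e$ for all $e$ is at most $N^{n-n'-\sum_eg(b_e)+o(1)}$. A finite grid of thresholds gives part 1.

The same estimate gives the upper bound in part 2. It also bounds by $N^{1-g(b)-g(\delta)+o(1)}$ the number of pairs that violate the last condition.

For the lower bound, condition on half of the sample. By Lemma 5 and Bonferroni's inequality, each remaining point has a partner in that half with $\beta\ge b$ with probability $N^{-g(b)+o(1)}$. These events are independent. ∎

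### A.2 The optimal potential

Until Section A.6 we assume $a>0$, so that $h,k\ge cL$. Let $\bar\Phi$ be the standard Gaussian tail, and define $t_N$ by $\bar\Phi(t_N)=k/N$. Then $s_N:=t_N/\sqrt{2L}\to s$. Put

$$\xi_{ij}=\frac s\tau\Big(G_{ij}-\tfrac12\|y_i\|^2-\tfrac12\|y_j\|^2-s_NL(\tau_i+\tau_j)\Big)+f(\omega_i)+f(\omega_j).$$

After a change of potential, (2) reads

$$W_{ij}=F(\xi_{ij}+v_i+v_j),\qquad F(t)=([t]_+/h)^m.\tag{5}$$

We have $\xi_{ij}\le3L$. If $a<\infty$, then $\xi_{ij}=(\beta_{ij}+o(1))L$. Write $A^t_{ij}=F(\xi_{ij}+t)$.

**Lemma 7.** *The $\mathbb P'$-density of $\xi_{jl}$ at $b$ is*

$$(1+o(1))\,\frac kN\,K(\omega_j,\omega_l)\,e^{-b}$$

*locally uniformly, and is everywhere at most $C\frac kNe^{-b+|b|/4}$. Consequently $N\mathbb E'A^t_{jl}=e^tK(\omega_j,\omega_l)+o(1)$ for fixed $t$, and $N\mathbb E'A^t_{jl}\le Ce^{2t}$ for all $t\ge0$.*

*Proof.* By Lemma 5, we may use the comparison Gaussian. The value $\xi_{jl}=b$ corresponds to the standardised value

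$$z=\frac{s_NL(\tau_j+\tau_l)+\frac12\|y_j-y_l\|^2+\frac\tau s\big(b-f(\omega_j)-f(\omega_l)\big)}{\sqrt{2L\tau_j\tau_l}}.$$

Since $(\tau_j+\tau_l)^2/(4\tau_j\tau_l)=1+(\zeta_j-\zeta_l)^2/(4L)+o(1/L)$, we obtain

$$z^2/2=t_N^2/2+b-\log K(\omega_j,\omega_l)+o(1).$$

Mills' ratio gives the first claim. The Gaussian log-density is concave, with slope $-1+o(1)$ at $b=0$, which gives the upper bound. Integrating against $F(b+t)$ gives the rest. ∎

Deleting two points leaves a *reduced problem*, again of the form (5) with the same $\xi$ and $F$. Lemmas 8, 10 and 12 and inequality (9) hold simultaneously for the full problem, for all reduced problems, and for every choice of potential. Each proof consists of high-probability statements about $\xi$, followed by a deterministic argument that is unaffected by deleting two indices. We write the proofs for the full problem.

**Lemma 8.** *For fixed $\delta,\eta>0$, we have $\#\{i:|v_i|>\delta\}=o(N)$ and $\|W\wedge\eta-\Pi\|_\square=o(N)$.*

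*Proof. Step 1: fixed shifts.* Let $\hat A^t=A^t\wedge L^{-1/2}$. For $j\notin U$, Lemmas 5 and 7 show that $\hat A^t(\{j\},U)$ has conditional mean $e^t\Pi(\{j\},U)+o(1)$ and variance $o(1)$. The uniformity principle gives

$$\hat A^t(U,V)\ge e^t\Pi(U,V)-o(N)\tag{6}$$

for all disjoint $U,V$. This extends to all $U,V$, because $E(U,V)$ is four times the average of $E(U\cap R,V\setminus R)$ over all subsets $R$.

By Hoeffding's inequality, the row sums of $\Pi$ are uniformly $1+o(1)$. The total mass of $A^t$ has mean $(e^t+o(1))N$, and by (6) it is w.h.p. at least $(e^t-o(1))N$. It therefore equals $(e^t+o(1))N$ w.h.p. The complement of a rectangle is a union of two rectangles, so (6) yields matching upper bounds:

$$\|A^t-e^t\Pi\|_\square=o(N).\tag{7}$$

*Step 2: the optimiser.* By (7), $\|A^0\mathbf 1-\mathbf 1\|_1=o(N)$. Hence

$$\sum_{i,j}(W_{ij}-A^0_{ij})(\operatorname{sgn}v_i+\operatorname{sgn}v_j)=2\sum_i\operatorname{sgn}(v_i)\big(1-(A^0\mathbf 1)_i\big)=o(N).$$

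Every term on the left is nonnegative. For $U=\{v>\delta\}$ we deduce $(A^{2\delta}-A^0)(U,U)=o(N)$. Since $K$ is bounded below, (7) gives $|U|=o(N)$. The set $\{v<-\delta\}$ is treated in the same way.

On the remaining indices, $W\wedge\eta\ge\hat A^{-2\delta}$. Letting $\delta\downarrow0$ in (6) gives $(W\wedge\eta)(U,V)\ge\Pi(U,V)-o(N)$ for all $U,V$. The total mass is at most $N$, so taking complements finishes the proof. ∎

The cut norm says nothing about sets of size $o(N)$. The next lemma covers them.

**Lemma 9.** *For each $\delta\in(0,1)$ there are $\eta\in(0,\delta]$ and $\theta_0$ such that the following holds w.h.p. Whenever $|U|=Ne^{-\theta}\ge1$ with $\theta\ge\theta_0$, at most $\delta|U|$ indices $j$ satisfy*

$$\sum_{l\in U}\big(A^{\theta/4}_{jl}\wedge\eta\big)>\delta.$$

*Proof.* Take $r=\lceil56/\delta\rceil$ and $\eta=\delta/(4r)$. Suppose that a set $U$ of size $n$ has more than $\delta n$ such indices.

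Select each of these indices independently with probability $1/2$. With probability at least $1/4$, a given one is selected and retains at least half of its sum on the unselected part of $U$. Hence there is a set $V$ of size $n_1=\lceil\delta n/4\rceil$ whose members all have sum greater than $\delta/2$ over $U\setminus V$.

For fixed $U$ and $V$, these events are independent given $X_{U\setminus V}$. By Lemma 7, each sum has mean at most $Ce^{-\theta/2}$. By (4), each event has probability at most $e^{-r\theta/4}$ when $\theta_0$ is large. The union bound over sets of these sizes is

$$\binom Nn\binom N{n_1}e^{-r\theta n_1/4}\le e^{2\theta n+2\theta n_1-r\theta n_1/4}\le e^{-\theta n}=(n/N)^n.$$

Its sum over $1\le n\le N/e$ tends to zero. ∎

**Lemma 10.** *For every fixed $R>0$, w.h.p. and for all $b\ge1$,*

$$\#\{v\ge b\}\le Ne^{-Rb},\qquad \#\{v\le-b\}\le CNe^{-b}+N^{1-c}.$$

*Proof.* Let $t$ be a large constant. Call $j$ *regular* if $\sum_lA^{-t}_{jl}\le1/2$.

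*Step 1: few vertices are irregular.* Since $h\ge cL$, we can choose $\lambda=c_1L$, with $c_1>0$, such that $\lambda F(b)\le b/4$ on $[0,3L]$. For large $t$, Lemma 7 gives

$$N\mathbb E'\big[e^{\lambda A^{-t}_{jl}}-1\big]\le\lambda N\mathbb E'\big[A^{-t}_{jl}e^{(\xi_{jl}-t)/4}\big]\le C\lambda e^{-3t/4}\le\lambda/4.$$

The entries of row $j$ are independent given $X_j$. So $j$ is irregular with probability at most $e^{-\lambda/4}$, and w.h.p. at most $N^{1-c}$ vertices are irregular.

*Step 2: every vertex has many regular candidates.* Put

$$Y_{ij}=h^{-m}\mathbf 1\{1\le\xi_{ij}+t\le2\}\le A^t_{ij}.$$

Given $X_i$, the number of nonzero entries in row $i$ is binomial with mean asymptotic to $ke^t(e^{-1}-e^{-2})$. Since $k\ge cL$, Chernoff's bound shows for large $t$ that w.h.p. $\sum_jY_{ij}\ge4$ for all $i$.

If $Y_{ij}>0$, then $A^{-t}_{ij}=0$. Such a $j$ is therefore irregular only if it belongs to

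$$B_i=\Big\{j\ne i:\sum_{l\ne i}A^{-t}_{jl}>1/2\Big\}.$$

This set consists of irregular vertices and does not depend on $X_i$. When $|B_i|\le N^{1-c}$, (4) bounds the probability of $\sum_{j\in B_i}Y_{ij}\ge1$ by $CN^{-cr}$. Taking $r$ large, we conclude that w.h.p.

$$\sum_{j\text{ regular}}Y_{ij}\ge3\quad\text{for every }i.$$

*Step 3: level sets expand.* Let $P_b=\{v\ge b\}$ and $Q_b=\{j\text{ regular}:v_j<-b\}$. If $j\in Q_b$ and $l\notin P_{b-t}$, then $W_{jl}\le A^{-t}_{jl}$. Each $j\in Q_b$ thus sends at least half of its mass to $P_{b-t}$. Bistochasticity gives

$$|Q_b|\le2|P_{b-t}|.$$

If $i\in P_b$ and $v_j\ge t-b$, then $W_{ij}\ge Y_{ij}$. These $j$ contribute at most one to $\sum_jY_{ij}$. Hence $\sum_{j\in Q_{b-t}}Y_{ij}\ge1$ for every $i\in P_b$.

Fix $\delta\in(0,1)$ and let $b\ge1+2t$. By Lemma 8, $|Q_{b-t}|\le2|P_1|=o(N)$. If $Q_{b-t}$ is empty, so is $P_b$. Otherwise Lemma 9 applies to $U=Q_{b-t}$, and $Y\le A^{\theta/4}\wedge\eta$ for large $N$. In either case

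$$|P_b|\le\delta|Q_{b-t}|\le2\delta|P_{b-2t}|.$$

Choose $2\delta\le e^{-R(1+2t)}$ and iterate from $|P_1|\le2\delta N$. This proves the first bound. The second follows from it, Step 1 and $|Q_b|\le2|P_{b-t}|$. ∎

Since $R$ is arbitrary, Lemma 10 and the Cauchy–Schwarz inequality give

$$\max_iv_i\le o(L),\qquad \sum_{i\in B}e^{4[v_i]_+}=o(N)\quad\text{whenever }|B|=o(N).\tag{8}$$

*Proof of Proposition 1.* Let $d_i(t)=\#\{j:\xi_{ij}>-t\}$, which is binomial given $X_i$. Lemma 7 gives $\sum_id_i(t)=(e^t+o(1))Nk$ for fixed $t$. Chernoff's bound, summed over $i$ and integer $t$, gives w.h.p. $d_i(t)\le Cke^{2t}$ for all $i$ and all $t\ge0$.

Let $B=\{|v|>\delta\}$ with $\delta\le1$. An edge meeting $B$ has an endpoint $i\in B$ with $\xi_{ij}>-2\max(v_i,1)$. By (8), there are $o(Nk)$ such edges. The number of ordered edges avoiding $B$ lies between $\sum_id_i(-2\delta)-o(Nk)$ and $\sum_id_i(2\delta)$. Let $\delta\downarrow0$. ∎

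### A.3 Proof of Theorem 2 for $a>0$

We use two published results.

- Bilu and Linial (2006, Lemma 3.3): let $E$ be symmetric, with zero diagonal and rows of $\ell^1$ norm at most $d$. If $|E(U,V)|\le\alpha\sqrt{|U||V|}$ for all disjoint $U,V$, where $\alpha\le d$, then $\|E\|\le C\alpha(1+\log(d/\alpha))$ for an absolute constant $C$.
- Koltchinskii and Giné (2000, Theorem 3.1): for a symmetric square-integrable kernel, the spectrum of the normalised sampled matrix with zero diagonal converges almost surely to that of the integral operator, in the $\ell^2$ matching distance. In particular, $\lambda_j(\Pi)\to\lambda_j(T)$.

**Lemma 11.** *For small $\delta>0$, with $\eta$ as in Lemma 9, w.h.p.*

$$\|W\wedge\eta-\Pi\|\le C\sqrt\delta\log(1/\delta).$$

*Proof.* Increase $\theta_0$ so that $\theta_0\ge8$ and $e^{-\theta_0}\le\delta$. Let $|U|=Ne^{-\theta}$ with $\theta\ge\theta_0$. Lemma 10 with $R=16$ gives $|P_{\theta/8}|\le\delta|U|$. Away from $P_{\theta/8}$ we have $W\le A^{\theta/4}$. Every row of $W$ has mass one, so Lemma 9 yields

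$$(W\wedge\eta)(U,U)\le4\delta|U|.\tag{9}$$

Put $E=W\wedge\eta-\Pi$, whose rows have $\ell^1$ norm at most $3$. Take disjoint sets with $|U|\le|V|$.

- If $|U|\le\delta|V|$, then $|E(U,V)|\le3|U|$.
- Otherwise, if $|U\cup V|\le Ne^{-\theta_0}$, then (9) and the boundedness of $K$ give $|E(U,V)|\le C\delta|V|$.
- In the remaining case both sets have size of order $N$, and Lemma 8 gives $|E(U,V)|=o(N)$.

In every case $|E(U,V)|\le C\sqrt{\delta|U||V|}$. Apply the Bilu–Linial lemma. ∎

This proves part 4. It remains to study $H=W-W\wedge\eta$, whose edges we call *heavy*. By (8), a heavy edge has $\xi_e\ge\eta^{1/m}h-o(L)$. If $a=\infty$ there are none, so part 1 and the eigenvalue limit follow. Assume $a<\infty$ in the next three steps.

*Step 1: upper bound for $H$.* Heavy edges have $\beta_e\ge c$, where $c$ depends on $\eta$. By Lemma 6, they cover $o(N)$ vertices and form trees of bounded size. Each tree satisfies $\sum_eg(\beta_e)\le1+o(1)$, and in particular $\beta_e\le a_*+o(1)$.

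The spectrum of a weighted tree is symmetric, so its squared norm is at most $\sum_eH_e^2$. By (8), $H_e\le(\beta_e/a)^m+o(1)$. The function $b^{2m}/g(b)$ is increasing on $(0,\infty)$. Therefore, on each tree,

$$\sum_eH_e^2\le(a_*/a)^{2m}\sum_eg(\beta_e)+o(1)\le(a_*/a)^{2m}+o(1).$$

Since also $\|H\|\le1$, we have $\|H\|\le w+o(1)$.

*Step 2: lower bound for $H$.* Take a pair from Lemma 6(2), with parameters $b$ and $\delta'<b/3$. If $W_{ij}<1$, then $i$ has another neighbour $l$. Thus

$$v_i>-\xi_{il}-v_l\ge-(\delta'+o(1))L,$$

and likewise for $j$. It follows that

$$W_{ij}\ge\min\big\{1,\big((b-3\delta')/a\big)^m\big\}.\tag{10}$$

The number of these pairs diverges, while the trees have bounded size. The top eigenvalue of each tree is at least its largest weight. Letting $b\uparrow a_*$ and $\delta'\downarrow0$ gives $\lambda_j(H)\ge w-\eta-o(1)$ for each fixed $j$.

*Step 3: eigenvalues.* Lemma 11 and Steps 1 and 2 give part 1 as $\delta\downarrow0$.

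Set to zero the rows and columns of $\Pi$ that meet a heavy edge, and call the result $\Pi'$. This changes $\Pi$ by $o(1)$ in Frobenius norm. The matrices $\Pi'$ and $H$ act on disjoint sets of coordinates, so

$$\big|\lambda_j(\Pi'+H)-\max\{\lambda_j(T),w\}\big|\le\eta+o(1).$$

Lemma 11 and Weyl's inequality give the eigenvalue limit.

*Step 4: eigenvectors.* For any $a>0$, Lemma 8 with $\eta=1$ gives $\|W-\Pi\|_\square=o(N)$. The function $\phi_l$ is bounded, so $(W-\Pi)\phi_{l,N}$ has $\ell^1$ norm $o(\sqrt N)$ and $\ell^\infty$ norm $O(N^{-1/2})$. Together with the law of large numbers, this gives

$$\|W\phi_{l,N}-\lambda_l(T)\phi_{l,N}\|_2\to0.$$

Thus $\phi_{l,N}$ has vanishing projection on the eigenvectors whose eigenvalues stay away from $\lambda_l(T)$. The vectors $\phi_{l,N}$ are asymptotically orthonormal, so parts 2 and 3 follow from the eigenvalue limit. ∎

### A.4 Proof of Theorem 3 for $a>0$

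**Lemma 12.** *W.h.p. the graph consists of one giant component and at most $N^{1-c}$ isolated edges. All potentials agree on the giant component.*

*Proof.* By Lemma 8, any union $U$ of components satisfies $|U|(N-|U|)=o(N^2)$. So one component has size $N-o(N)$. By the same lemma, every independent set has size $o(N)$, so this component is not bipartite. The sums $v_i+v_j$ along edges are determined by $W$, and hence so is $v$ on this component.

Let $U$ be another component. By (9) with $\delta=1/8$, at least half of its vertices meet a heavy edge. This is impossible if $a=\infty$, so assume $a<\infty$. Heavy edges have $g(\beta_e)\ge c$, and by (8) all edges have $\beta_e\ge-o(1)$. Put $n_0=\lceil24/c\rceil$.

Suppose $3\le|U|\le n_0$. No vertex of $U$ has degree one, since its edge would have weight one and be isolated. Thus $U$ has at least as many edges as vertices, and one of them is heavy. This contradicts Lemma 6(1).

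Suppose $|U|>n_0$. A walk of length less than $2|U|$ visits all of $U$. Cut it into at most $3|U|/n_0$ pieces of length at most $n_0$. One piece visits at least $n_0/6$ vertices that meet heavy edges. Adding one such edge at each of these vertices gives a connected graph of bounded size with

$$\sum_eg(\beta_e)\ge cn_0/12-o(1)\ge2-o(1).$$

This again contradicts Lemma 6(1).

So $U$ is an isolated edge. It is heavy, and Lemma 6(2) bounds the number of heavy edges by $N^{1-c}$. ∎

This proves part 1. By (8), an isolated edge has $\beta_e\ge a-o(1)$, whereas all pairs have $\beta_e\le a_*+o(1)$. This gives part 2 and, with Lemma 6(2), the upper bound in part 3. For the lower bound, apply (10) with $b=a+3\delta'$ and let $\delta'\downarrow0$. ∎

### A.5 Proof of Theorem 4

Here $s=1$ and $a=a_*$. Write $K_{jl}=K(\omega_j,\omega_l)$ and $\chi_{jl}=\xi_{jl}-h-2\log k$. For $|t|\le L$, Lemma 5 gives

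$$\mathbb P'(\xi_{jl}\ge t)=(1+o(1))\,\bar\Phi\Big(t_N+\frac{t-\log K_{jl}}{\sqrt{2L}}\Big).$$

Moreover $\sqrt{2L}\,t_N=2L-\log k-\frac12\log(4\pi L)+o(1)$. For fixed $b$, Mills' ratio then yields

$$\begin{aligned}N\,\mathbb P'(\xi_{jl}\ge\log k-b)&=K_{jl}e^b+o(1),\\ N^2\,\mathbb P'(\chi_{jl}\ge-b)&=K_{jl}^{\sqrt2}e^{\sqrt2(b-\rho)}+o(1).\end{aligned}\tag{11}$$

For $0\le b\le L/2$, both left sides are at most $Ce^{2b}$. The first is also within constant factors of a deterministic number $n(b)\ge e^{b/2}$. These bounds hold because the logarithmic derivatives in $b$ of the two Gaussian tails lie in $[1/2,2]$.

*Step 1: a Poisson process.* Fix $b_0$, and call $\{i,j\}$ a *candidate* if $\chi_{ij}\ge-b_0$. Put

$$M_{ij}=\max_{l\ne i,j}\xi_{il}-\log k.$$

We claim that the triples $(\chi_{ij},M_{ij},M_{ji})$, over candidates with $i<j$, converge to a Poisson process. Its first coordinate has intensity

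$$\tfrac12\Big(\iint K^{\sqrt2}d\mu\,d\mu\Big)\sqrt2\,e^{-\sqrt2(t+\rho)}\,dt,\qquad t\ge-b_0,$$

and the other two are independent standard Gumbel marks $M,M'$.

We check the factorial moments of order $n$. By Lemma 5, any $n$ given distinct pairs are all candidates with probability $O(N^{-2n})$. Collections covering fewer than $2n$ vertices therefore contribute $o(1)$. For disjoint pairs, the first coordinates are independent and are described by (11).

Now condition on the $2n$ endpoints, and assign them levels $\log k+t_1,\dots,\log k+t_{2n}$. Each remaining point exceeds at least one of these levels with probability $(1+o(1))N^{-1}\sum_re^{-t_r}$. This follows from (11), Lemma 5 and $\int K(\omega,\cdot)\,d\mu=1$. The remaining points are independent, so the probability that none does so tends to $\prod_r\exp(-e^{-t_r})$. An exceedance between two different candidate pairs costs a further factor $O(1/N)$ and is negligible. This proves the claim.

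*Step 2: isolated edges are candidates.* For every pair, fix a potential $v^{ij}$ of the reduced problem, chosen measurably from the other points. Let $O^{ij}$ be the complement of its giant component. We may restrict to the event that this reduced problem satisfies Lemmas 8, 10 and 12. That event does not involve $X_i$ or $X_j$, and w.h.p. it holds for all pairs at once.

If $\{i,j\}$ is isolated, the restriction of $v$ is a potential of the reduced problem. Hence $v=v^{ij}$ off $O^{ij}$. Also $v_i+v_j=-\chi_{ij}-2\log k$, so (8) gives $\chi_{ij}\ge-o(L)$.

Suppose that an isolated edge has $-b-1\le\chi_{ij}<-b$, where $b_0\le b\le cL$. One endpoint, say $i$, has $v_i\ge b/2-\log k$. Every $l\ne i,j$ with $\xi_{il}\ge\log k-b/4$ must then have $v_l\le-b/4$. All these $l$ belong to

$$B=\{v^{ij}\le-b/4\}\cup O^{ij},\qquad |B|\le CNe^{-b/4}.$$

Given $X_i$, the number of such $l$ is binomial. It falls below $c\,n(b/4)$ with probability at most $\exp(-ce^{b/8})$. On the other hand, $B$ is independent of $X_i$. For large $b_0$, (4) with $r=12$ shows that $B$ contains at least $c\,n(b/4)$ such indices with probability at most $Ce^{-3b}$.

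Neither event involves $X_j$, and $\chi_{ij}\ge-b-1$ has conditional probability at most $Ce^{2b}/N^2$. Sum over pairs and over $b=b_0,b_0+1,\dots$. The probability that some isolated edge is not a candidate is at most $Ce^{-b_0}+o(1)$.

*Step 3: which candidates are isolated.* Fix $\delta,b>0$, and now let $B=\{|v^{ij}|>\delta\}\cup O^{ij}$. By (8), the probability over $X_i$ that some $l\in B$ has $\xi_{il}+[v^{ij}_l]_+\ge\log k-b$ is at most

$$\frac CN\sum_{l\in B}e^{2b+2[v^{ij}_l]_+}=o(1).$$

Given this event, $\{i,j\}$ is a candidate with probability $O(N^{-2})$. So w.h.p. the event occurs at no endpoint of a candidate. By Step 1, all marks exceed $-b$ with probability close to one when $b$ is large.

On these events, the maximum defining $M_{ij}$ is attained outside $B$, and

$$\max_{l\ne i,j}(\xi_{il}+v_l^{ij})\le\log k+M_{ij}+\delta.$$

Suppose $\chi_{ij}\ge M_{ij}+M_{ji}+2\delta$. Extend $v^{ij}$ by values $v_i\le-\log k-M_{ij}-\delta$ and $v_j\le-\log k-M_{ji}-\delta$ such that $v_i+v_j+\xi_{ij}=h$. The matrix (5) is then bistochastic, hence optimal, and has $\{i,j\}$ as an isolated edge.

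Conversely, if $\{i,j\}$ is isolated, the maximising index gives $v_i\le-\log k-M_{ij}+\delta$, and likewise for $j$. Hence $\chi_{ij}\ge M_{ij}+M_{ji}-2\delta$.

Let $b\to\infty$, then $\delta\downarrow0$, then $b_0\to\infty$. The number of isolated edges converges to the number of Poisson points with $t\ge M+M'$. This number has mean

$$\tfrac12e^{-\sqrt2\rho}\,\big(\mathbb Ee^{-\sqrt2M}\big)^2\iint K^{\sqrt2}d\mu\,d\mu=\Lambda,$$

because $e^{-M}$ is standard exponential. The statement on connectivity follows from Lemma 12. ∎

### A.6 The case $a=0$

After rescaling the potential,

$$W_{ij}=e_N^{-m}[u_i+u_j+S_{ij}]_+^m,\qquad e_N=\frac{\varepsilon}{2\tau L}\to0.$$

Fix a small $\delta>0$. We claim that w.h.p., in every reduced problem, the $n$th largest entry of any potential satisfies

$$u_{(n)}\le\tfrac12-\sqrt{\log n/L}+3\delta.\tag{12}$$

Let $J=\{u\ge-\frac12-\delta\}$. An edge with both ends outside $J$ has $S>1+2\delta$, and by (3) there are only $o(N)$ such pairs. Bistochasticity therefore forces $|J|\ge N/3$.

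Fix $\alpha\in[0,1]$ and a set $U$ of size $\lceil N^\alpha/10\rceil$. For $j\notin U$, with probability $1-o(1)$ some $l\in U$ has $S_{jl}\ge\sqrt\alpha-\delta$. This is immediate if $\sqrt\alpha<\delta$. Otherwise it follows from (3), Lemma 5 and Chebyshev's inequality.

By the uniformity principle, w.h.p. every such $U$ has a pair of this kind with $j\in J$. Since $W_{jl}\le1$, we have $u_j+u_l+S_{jl}\le e_N$. Thus

$$\min_Uu\le\tfrac12-\sqrt\alpha+2\delta+o(1).$$

Taking for $U$ the largest entries, and using a finite grid of $\alpha$, proves (12).

Let $u^{ij}$ be a potential of the problem without $i$ and $j$. It is independent of $X_i$ and $X_j$. When it satisfies (12), the probability over $X_i$ that $\max_l(S_{il}+u_l^{ij})>\frac12+4\delta$ is at most

$$\sum_{n\le N}N^{-(\sqrt{\log n/L}+\delta)^2+o(1)}\le N^{-\delta^2+o(1)}.$$

This event does not involve $X_j$. By Lemma 6(2), there are $N^{2-(1+9\delta)^2+o(1)}$ pairs with $S_{ij}\ge1+9\delta$. By (3) and Markov's inequality, all but a vanishing fraction of them avoid the event at both endpoints.

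For each of those pairs, extending $u^{ij}$ by $u_i=u_j=(e_N-S_{ij})/2$ gives the optimal matrix, with $W_{ij}=1$. Letting $\delta\downarrow0$ gives $N^{1-o(1)}$ isolated edges. This proves Theorem 3(3) for $a=0$. It also gives $\lambda_j(W)=1$ w.h.p. for every fixed $j$, which completes the proof of Theorem 2. ∎

## References

- Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.
- E. Choo and A. Siow. Who marries whom and why. *Journal of Political Economy* 114, 2006.
- T. Ding, D. Lim, R. Vidal and B. Haeffele. Understanding doubly stochastic clustering. *ICML*, 2022.
- D. Duan, H. Lyu and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.
- P. Erdős and A. Rényi. On random graphs I. *Publicationes Mathematicae Debrecen* 6, 1959.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
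- A. Frieze and G. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM Journal on Computing* 36, 2007.
- A. Galichon and B. Salanié. Cupid's invisible hand: social surplus and identification in matching models. *Review of Economic Studies* 89, 2022.
- S. Ganguly, E. Hiesmayr and K. Nam. Spectral large deviations of sparse random matrices. arXiv:2206.06954, 2022.
- A. González-Sanz and M. Nutz. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400, 2026.
- R. Gvalani and L. Koch. Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130, 2026.
- V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
- B. Landa and X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. *SIAM Journal on Mathematics of Data Science* 5, 2023.
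- B. Landa, R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science* 3, 2021.
- N. Marshall and R. Coifman. Manifold learning with bi-stochastic kernels. *IMA Journal of Applied Mathematics* 84, 2019.
- J. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics* 8, 1995.
- A. Soshnikov. Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electronic Communications in Probability* 9, 2004.
- J. Wiesel and X. Xu. Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. arXiv:2410.03425, 2024.
- R. Zass and A. Shashua. Doubly stochastic normalization for spectral clustering. *NeurIPS*, 2006.
- S. Zhang, G. Mordant, T. Matsumoto and G. Schiebinger. Manifold learning with sparse regularised optimal transport. arXiv:2307.09816, 2023.
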